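\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\title{Sharp worst-case estimates for the multigrid V-cycle without regularity assumptions and applications to the choice of smoothing steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the worst-case contraction number $\gamma_J$ of the symmetric Galerkin V-cycle depends on the number of levels $J$ and on the numbers $m_k$ of smoothing steps when no elliptic regularity is assumed. The $L^2$ projections onto the multigrid spaces are required to have the usual approximation property and to be bounded in the energy norm by a constant $K>1$. The smoothers are symmetric, have positive semidefinite error operators, and are spectrally equivalent to Richardson's method. Symmetric successive subspace correction (SSC) on small patches is an example. With $\lambda_k$ a bound for the spectrum on level $k$, we prove
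\[
\frac1{1-\gamma_J}\le C\,H^{\frac2\pi\arccos\frac1K},
\qquad
H=\sum_{k=1}^J\frac{m_k/\lambda_k}{m_k/\lambda_k+\dots+m_J/\lambda_J}\le J .
\]
For these smoothers, this replaces the linear bound of Bramble, Pasciak, Wang and Xu by a sublinear one. For $\lambda_k=4^k$, algebraic examples attain our estimate up to a constant, for every $K>1$ and every choice of the $m_k$. In this class of problems, a constant number of smoothing steps, however large, does not improve the worst-case order, and neither does the variable V-cycle. The best choice of linear cost has $H$ of order $\log J$, and no choice of linear cost guarantees a bound independent of $J$.
\end{abstract}

\section{Introduction}

The classical convergence theory of multigrid methods describes the effect of smoothing precisely. Under full elliptic regularity, the V-cycle with $m$ smoothing steps has contraction number $O(1/m)$, uniformly in the number $J$ of levels \cite{BH}; see \cite{Lottes} for a recent refinement. Under partial regularity, Bramble and Pasciak proved uniform convergence, first for the variable V-cycle, which doubles the number of steps on each coarser level \cite{BP87}, and later for one step per level \cite{BP93}. Brenner \cite{Brenner} showed that the contraction number then still decays like a power of $m$.

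Regularity was removed from the theory by Bramble, Pasciak, Wang and Xu \cite{BPWX}. Their hypotheses on the spaces are an $L^2$ approximation property and stability in the energy norm, and their conclusion is
\begin{equation}\label{old}
\gamma_J\le 1-\frac1{CJ}.
\end{equation}
Bounds of this form remain in use where regularity is unavailable, for example for degenerate elliptic operators \cite{CNOS}. If the additive multilevel method is known to be uniformly well conditioned, $J$ can be replaced by a power of $\log J$ \cite{GO}, but this is additional information. The number of smoothing steps does not appear in \eqref{old}.

Aulisa, Bornia, Calandrini and Capodaglio \cite{ABCC} asked how the numbers $m_k$ of smoothing steps enter a theory without regularity, and which choices make the bound independent of $J$. They obtained $\gamma_J\le(1+2m_J(1-\delta_J))^{-1}$ when $m_k(1-\delta_k)$ is non-increasing, where $\delta_k$ bounds the contraction number of the smoother alone. The SSC smoothers in their applications contain a coarse solve, and on locally refined meshes their bound becomes uniform for $m_k$ proportional to $1+k^2$. For a pointwise or patchwise smoother, however, $1-\delta_k$ is of order $h_k^2$, and the question remained open.

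This work answers the question for such smoothers, in the worst case over the hierarchies admitted by the theory. Let $K>1$ bound the energy norms of the $L^2$ projections onto the multigrid spaces, let $\lambda_k$ bound the spectrum on level $k$, and set
\begin{equation}\label{H}
t_k=\frac{m_k}{\lambda_k},\qquad \tau_k=\sum_{j=k}^Jt_j,\qquad
H=\sum_{k=1}^J\frac{t_k}{\tau_k},\qquad \theta=\frac2\pi\arccos\frac1K .
\end{equation}
Smoothing on level $k$ acts like diffusion for a time $t_k$. The number $H\in[1,J]$ counts, roughly, how many of the levels double the time elapsed so far. Under Assumptions \ref{A1}--\ref{A4} below, Theorem \ref{upper} states that
\begin{equation}\label{main}
\gamma_J\le 1-\frac1{C\,H^{\theta}},
\end{equation}
with $C$ independent of $J$ and of the $m_k$. Since $\theta<1$, this improves the order of \eqref{old} already for one smoothing step. For instance, $K=\sqrt2$ gives $J^{1/2}$ and $K=2$ gives $J^{2/3}$. Theorem \ref{lower} shows that, for $\lambda_k=4^k$ and approximation constant $8K^2$, the order in \eqref{main} is attained for every $K$ and every sequence $(m_k)$.

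Several consequences follow for this class of problems. The number $H$ does not change when all $m_k$ are multiplied by the same factor, so there is no analogue of the estimates of \cite{BH,Brenner}. The variable V-cycle has $H$ of order $J$, so regularity cannot be dropped from \cite{BP87}. On the other hand, heavy smoothing on a sparse set of levels reduces $H$ to order $\log J$ at linear cost, and this is the best possible.

Two restrictions should be kept in mind. First, the extremal hierarchies are algebraic. They show what the hypotheses imply, and they do not assert slow convergence for any finite element problem. Second, we bound the smoother from both sides by multiples of Richardson's method, whereas \cite{BPWX} needs only the lower bound. Proposition \ref{onesided} shows that the upper bound cannot be omitted: without it, \eqref{old} is attained for every $K>1$ and every $(m_k)$.

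The proofs use ideas from two sources. Our variational description of the cycle is a dual relative of the Xu--Zikatanov identity \cite{XZ}. The exponent comes from the theory of bases in Hilbert space, where power savings of this kind go back to McCarthy and Schwartz \cite{MS}, Gurarii and Gurarii \cite{GG} and James \cite{James}; see also \cite{Nik}. We use a matrix form of the Helson--Szeg\H{o} argument \cite{HS}, and our example starts from the power weights of Babenko \cite{Bab}. The main new step is to show that the increments of the residuals during the downward sweep of a V-cycle behave like a basis with the same constant $K$.

The paper is organized as follows. Section \ref{sec2} describes the algorithm and proves \eqref{main}. Section \ref{sec3} contains the lower bounds. Section \ref{sec4} verifies the assumptions for SSC smoothers and finds the best numbers of smoothing steps for a given cost. Conclusions follow in Section \ref{sec5}.

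\section{The multigrid algorithm}\label{sec2}

Let $V_0\subseteq V_1\subseteq\dots\subseteq V_J$, $J\ge1$, be real finite-dimensional spaces with two inner products $(\cdot,\cdot)$ and $a(\cdot,\cdot)$. The corresponding norms are $\|\cdot\|$ and $\|\cdot\|_E$, and the corresponding orthogonal projections from $V_J$ onto $V_k$ are $Q_k$ and $P_k$. Define $A_k$ on $V_k$ by $(A_ku,v)=a(u,v)$, so that $A_kP_k=Q_kA_J$. For $k\ge1$, fix a positive number $\lambda_k\ge\rho(A_k)$, an integer $m_k\ge1$, and a smoother $B_k:V_k\to V_k$ with error operator $S_k=I-B_kA_k$.

\begin{algorithm}[V-cycle]
Set $MG_0(z,f)=A_0^{-1}f$. For $k\ge1$ and $z,f\in V_k$, the value $MG_k(z,f)$ is the result of the following steps.
\begin{enumerate}
\item \emph{Pre-smoothing.} Repeat $m_k$ times: $z\leftarrow z+B_k(f-A_kz)$.
\item \emph{Coarse correction.} $z\leftarrow z+MG_{k-1}(0,Q_{k-1}(f-A_kz))$.
\item \emph{Post-smoothing.} Repeat step 1.
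\end{enumerate}
\end{algorithm}

Let $G_k=S_k^{m_k}$, extended by the identity on the $a$-orthogonal complement of $V_k$. The error operator of the cycle is
\begin{equation}\label{EJ}
E_J=G_J\cdots G_1(I-P_0)G_1\cdots G_J ,
\end{equation}
and we write $\gamma_J=\|E_J\|_E$.

\subsection{Convergence analysis}

We make two assumptions on the smoothers, for $k=1,\dots,J$.

\begin{assumption}\label{A1}
$B_k$ is symmetric positive definite with respect to $(\cdot,\cdot)$, and $S_k$ is positive semidefinite with respect to $a(\cdot,\cdot)$.
\end{assumption}

\begin{assumption}\label{A2}
There is $C_R\ge1$ such that
\[
C_R^{-1}\lambda_k^{-1}\|v\|^2\le(B_kv,v)\le C_R\lambda_k^{-1}\|v\|^2\qquad\text{for all }v\in V_k .
\]
\end{assumption}

The other two assumptions concern the spaces. Lemma \ref{bpwx} derives them from the conditions of \cite{BPWX} when $\lambda_{k+1}=4\lambda_k$.

\begin{assumption}\label{A3}
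There is $C_A$ such that $\|v-Q_{k-1}v\|^2\le C_A\lambda_k^{-1}\|v\|_E^2$ for all $v\in V_J$ and $k=1,\dots,J$.
\end{assumption}

\begin{assumption}\label{A4}
There is $K>1$ such that $\|Q_kv\|_E\le K\|v\|_E$ for all $v\in V_J$ and $k=0,\dots,J$.
\end{assumption}

We use the notation \eqref{H} throughout, with $\tau_{J+1}=0$, and put
\[
\phi=\arccos(1/K)=\pi\theta/2 .
\]
Both the upper and the lower bound use the following grouping of the levels.

\begin{definition}[Stages]\label{stages}
Let $k_0=J+1$ and $T_0=0$. Given $T_{i-1}$, let $k_i$ be the largest $k\ge1$ with $\tau_k>2T_{i-1}$, and let $T_i=\tau_{k_i}$. Let $N$ be the last index for which such a level exists, and set $k_{N+1}=0$. The stages are the sets $I_i=\{k:k_i\le k<k_{i-1}\}$, $i=1,\dots,N+1$.
\end{definition}

Thus $k_1=J$, and
\begin{equation}\label{T}
\sum_{k\in I_i}t_k=T_i-T_{i-1}>\frac{T_i}2\quad(i\le N),\qquad
\tau_{k_i+1}\le2T_{i-1}\quad(i\le N+1).
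\end{equation}
By the first relation, each of the first $N$ stages contributes at least $1/2$ to $H$. By the second, the levels strictly between $k_i$ and $k_{i-1}$ contribute at most $1$ for $2\le i\le N+1$. Each of the levels $k_1,\dots,k_N$ also contributes at most $1$. Hence
\begin{equation}\label{NH}
N/2\le H\le2N .
\end{equation}

\subsubsection{Smoothing properties}

For the moment, let $G_k$ be any $a$-symmetric operator on $V_k$ with spectrum in $[0,1)$, extended as above, and define $E_J$ by \eqref{EJ}. Under Assumption \ref{A1}, $S_k^{m_k}$ is such an operator. For $v\in V_J$ and $z\in V_k$ set
\[
|v|_k^2=\|v\|_E^2-\|G_kv\|_E^2,\qquad |z|_{k,*}^2=a((I-G_k^2)^{-1}z,z),
\]
where the inverse is taken on $V_k$. The spectral theorem gives
\begin{equation}\label{facts}
\begin{gathered}
|v|_k=\max\{a(v,z):z\in V_k,\ |z|_{k,*}\le1\},\qquad |z|_k\le\|z\|_E\le|z|_{k,*},\\
|G_kv|_k\le|v|_k,\qquad |G_kz|_{k,*}\le|z|_{k,*},\qquad |(I-G_k)v|_{k,*}\le|v|_k .
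\end{gathered}
\end{equation}
The downward sweep from $e\in V_J$ is the sequence $\hat e_{J+1}=e$, $\hat e_k=G_k\hat e_{k+1}$. By \eqref{EJ},
\begin{equation}\label{D}
\mathcal D(e):=a((I-E_J)e,e)=\sum_{k=1}^J|\hat e_{k+1}|_k^2+\|P_0\hat e_1\|_E^2,
\qquad 1-\gamma_J=\min_{e\ne0}\frac{\mathcal D(e)}{\|e\|_E^2}.
\end{equation}
We compare the sweep with arbitrary sequences of corrections. For $z_k\in V_k$, let $e_{J+1}=e$ and $e_k=e_{k+1}-z_k$, and define
\[
\Phi(e)=\min_{z_1,\dots,z_J}\Big\{\sum_{k=1}^J\big(|z_k|_{k,*}^2+|e_k|_k^2\big)+\|P_0e_1\|_E^2\Big\}.
\]

\begin{proposition}\label{var}
If each $G_k$ is $a$-symmetric on $V_k$ with spectrum in $[0,1)$, then $\frac12\Phi(e)\le\mathcal D(e)\le24\,\Phi(e)$ for all $e\in V_J$.
\end{proposition}

\begin{proof}
The choice $z_k=(I-G_k)\hat e_{k+1}$ and \eqref{facts} give the first inequality. For the second, take minimizing $z_k$, and let $u_k=e_k-\hat e_k$ and $\beta_k=|z_k|_{k,*}+|e_k|_k$. Then $u_{J+1}=0$ and
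\[
u_k=G_ku_{k+1}+g_k,\qquad g_k=(I-G_k)e_k-G_kz_k\in V_k,\qquad |g_k|_{k,*}\le\beta_k .
\]
Consequently,
\begin{align*}
\|u_k\|_E^2&\le\|u_{k+1}\|_E^2-|u_{k+1}|_k^2+2|u_{k+1}|_k\beta_k+\beta_k^2\\
&\le\|u_{k+1}\|_E^2-\tfrac12|u_{k+1}|_k^2+3\beta_k^2 .
\end{align*}
Summation yields $\sum_k|u_{k+1}|_k^2+\|u_1\|_E^2\le6\sum_k\beta_k^2\le12\,\Phi(e)$. Since $|e_{k+1}|_k\le\beta_k$, the triangle inequality in \eqref{D} gives $\mathcal D(e)^{1/2}\le(\sqrt{12}+\sqrt2)\,\Phi(e)^{1/2}$.
\end{proof}

\begin{lemma}\label{smooth}
Let Assumptions \ref{A1} and \ref{A2} hold and let $G_k=S_k^{m_k}$. For $z\in V_k$ put $n_k(z)=\|z\|_E^2+t_k^{-1}\|z\|^2$. Then
\begin{equation}\label{nk}
\frac{n_k(z)}{4C_R}\le|z|_{k,*}^2\le C_R\,n_k(z),\qquad
|v|_k^2\le2C_R\,t_k\|A_kP_kv\|^2\quad(v\in V_J).
\end{equation}
Moreover, replacing every $G_k$ by $(I+t_kA_k)^{-1}$ changes $\mathcal D(e)$ at most by a factor depending only on $C_R$.
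\end{lemma}

\begin{proof}
The eigenvalues $x$ of $B_kA_k$ lie in $(0,1]$, where $1-2mx\le(1-x)^{2m}\le(1+2mx)^{-1}$. Hence
\[
\frac12\Big(1+\frac1{2mx}\Big)\le\frac1{1-(1-x)^{2m}}\le1+\frac1{2mx},\qquad 1-(1-x)^{2m}\le2mx .
\]
Since $a((B_kA_k)^{-1}z,z)=(B_k^{-1}z,z)$, Assumption \ref{A2} gives \eqref{nk}. For the operator $(I+t_kA_k)^{-1}$, the inequalities $1-g\le1-g^2\le2(1-g)$ on $[0,1]$ give $\frac12n_k(z)\le|z|_{k,*}^2\le n_k(z)$. So the two versions of $|\cdot|_{k,*}$ are equivalent. By duality, so are the two versions of $|\cdot|_k$, and hence those of $\Phi$. Proposition \ref{var} completes the proof.
\end{proof}

\subsubsection{An inequality for Gram matrices}

We need two results from matrix analysis, both in the spectral norm.
\begin{itemize}
\item Arveson's distance formula \cite{Arv}: the distance from a square matrix $U$ to the upper triangular matrices equals the largest norm of the blocks $(U_{ij})_{i>l,\,j\le l}$.
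\item The Crouzeix--Palencia theorem \cite{CP}: if $h$ is holomorphic near the numerical range $\{z^*Fz:z^*z=1\}$ of $F$, then $\|h(F)\|$ is at most $1+\sqrt2$ times the maximum of $|h|$ on that set.
\end{itemize}
The next lemma is an inequality of the type studied in \cite{MS,GG,James,Nik}. We claim no priority for it, and give a proof because the exact exponent is needed.

\begin{lemma}\label{gram}
Let $W$ be a real symmetric positive definite $N\times N$ matrix such that
\[
|\tilde c^{\,T}Wc|\le\sin\phi\,(c^TWc)^{1/2}(\tilde c^{\,T}W\tilde c)^{1/2}
\]
whenever, for some $l$, $c$ is supported in $\{1,\dots,l\}$ and $\tilde c$ in $\{l+1,\dots,N\}$. Then
\[
\sum_{i,j}W_{ij}\le14\,\frac{1+\sin\phi}{1-\sin\phi}\,N^\theta\sum_iW_{ii}.
\]
\end{lemma}

\begin{proof}
We may assume $N\ge2$. Write $W=R^TR=L^TL$ with $R$ upper and $L$ lower triangular, and let $U=LR^{-1}$, so that $W=L^TUR$. The matrix $R$ maps the vectors supported in $\{1,\dots,l\}$ onto themselves, and $L$ does the same for $\{l+1,\dots,N\}$. The hypothesis therefore says that the blocks $(U_{ij})_{i>l,\,j\le l}$ have norm at most $\sin\phi$. By Arveson's formula, $\|U-X\|\le\sin\phi$ for some upper triangular $X$. Taking real parts, we may assume that $X$ is real. Then $F=L^TXR$ is upper triangular and
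\begin{equation}\label{FW}
|z^*Fz-z^*Wz|\le\sin\phi\;z^*Wz\qquad\text{for all }z\in\mathbb C^N .
\end{equation}
In particular $0<F_{ii}\le(1+\sin\phi)W_{ii}$.

Let $\tilde F_{ij}=F_{ij}(F_{ii}F_{jj})^{-1/2}$. Then $(\tilde F-I)^N=0$, and by \eqref{FW} the numerical range of $\tilde F$ is a compact subset of $\{s\ne0:|\arg s|\le\phi\}$. The function $\chi(s)=(s^{1/\theta}-1)/(s^{1/\theta}+1)$ is holomorphic near this set and bounded by $1$ on it. It vanishes at $s=1$, where its local inverse is
\[
\psi(\zeta)=\Big(\frac{1+\zeta}{1-\zeta}\Big)^\theta=\exp(2\theta\operatorname{artanh}\zeta).
\]
Let $\psi_N$ be the Taylor polynomial of $\psi$ of degree $N-1$. Then $\psi_N(\chi(s))=s+O((s-1)^N)$, so $(\psi_N\circ\chi)(\tilde F)=\tilde F$. The Taylor coefficients of $\psi$ are nonnegative. Hence, for $|\zeta|\le1$,
\[
|\psi_N(\zeta)|\le\psi_N(1)\le(1-1/N)^{-(N-1)}\psi(1-1/N)\le\exp(1)\,(2N)^\theta .
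\]
The Crouzeix--Palencia theorem gives $\|\tilde F\|\le14N^\theta$. Finally, \eqref{FW} yields
\[
(1-\sin\phi)\sum_{i,j}W_{ij}\le\sum_{i,j}F_{ij}\le\|\tilde F\|\sum_iF_{ii}. \qedhere
\]
\end{proof}

\subsubsection{Error bound}

\begin{theorem}\label{upper}
Let Assumptions \ref{A1}--\ref{A4} hold. There is a constant $C$, depending only on $C_R$, $C_A$ and $K$, such that
\[
\gamma_J\le1-\frac1{C\,H^\theta}\le1-\frac1{C\,J^\theta}.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{smooth}, \eqref{NH} and \eqref{D}, it suffices to prove $\|e\|_E^2\le CN^\theta\mathcal D(e)$ for $G_k=(I+t_kA_k)^{-1}$.

\emph{Step 1: energy estimates.} Let $e_{J+1}=e$, $e_k=G_ke_{k+1}$ for $k\ge1$, and $e_0=(I-P_0)e_1$. Put $r_k=A_kP_ke_k$, so that $r_0=0$. For $k\ge1$ we have $e_{k+1}=e_k+t_kr_k$, and therefore
\[
\|e_{k+1}\|_E^2-\|e_k\|_E^2=2t_k\|r_k\|^2+\|e_{k+1}-e_k\|_E^2 .
\]
For $k=0$ the same holds without the first term on the right. Let $\mathcal D_i$ be the sum of these differences over $k\in I_i$, and let $\mathcal D_0=0$. Then $\sum_{i\le N+1}\mathcal D_i=\mathcal D(e)$. For $1\le k<J$ we have $Q_kr_{k+1}=(I+t_kA_k)r_k$, whence
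\begin{equation}\label{mono}
\|r_k\|^2+2t_k\|r_k\|_E^2\le\|r_{k+1}\|^2 .
\end{equation}

Let $r^i=r_{k_i}$ be the residual after stage $i$, and let $w_i=e_{k_{i-1}}-e_{k_i}$ be the correction made during that stage. For $1\le i\le N$, \eqref{T}, \eqref{mono} and the Cauchy--Schwarz inequality give
\begin{equation}\label{L2}
T_i\|r^i\|^2\le2\sum_{k\in I_i}t_k\|r_k\|^2\le\mathcal D_i,\qquad
\|w_i\|^2\le T_i\sum_{k\in I_i}t_k\|r_k\|^2\le T_i\mathcal D_i .
\end{equation}
For $2\le i\le N+1$, the $t_k$ with $k_i<k<k_{i-1}$ add up to at most $T_{i-1}$. Summing \eqref{mono} over these levels, we get
\[
\Big\|\sum_{k_i<k<k_{i-1}}t_kr_k\Big\|_E^2\le T_{i-1}\sum_{k_i<k<k_{i-1}}t_k\|r_k\|_E^2\le T_{i-1}\|r^{i-1}\|^2\le\mathcal D_{i-1}.
\]
Adding the correction on level $k_i$ gives
\begin{equation}\label{wE}
\|w_i\|_E\le\mathcal D_{i-1}^{1/2}+\mathcal D_i^{1/2},\qquad 1\le i\le N+1 .
\end{equation}

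\emph{Step 2: a decomposition of the initial error.} Set $\eta_0=e$, $\eta_i=A_J^{-1}r^i$ for $i\ge1$, and
\[
y_i=\eta_{i-1}-\eta_i,\qquad x_i=w_i-y_i .
\]
Since $\eta_{N+1}=0$, we have $e=y_1+\dots+y_{N+1}$. Also $y_1=w_1$, because $k_1=J$. For $i\ge2$ and $v\in V_J$,
\[
a(y_i,v)=(r^{i-1}-r^i,v)=a(w_i,Q_{k_i}v)+(r^{i-1},v-Q_{k_i}v).
\]
Now $\lambda_{k_i+1}^{-1}\le\tau_{k_i+1}\le2T_{i-1}$. Thus Assumptions \ref{A3} and \ref{A4} and \eqref{L2} give
\begin{equation}\label{yE}
\|y_i\|_E\le K\|w_i\|_E+(2C_A\mathcal D_{i-1})^{1/2},\qquad 1\le i\le N+1 .
\end{equation}
For $1\le i\le N$ define $d_i\ge0$ by
\[
d_i^2=\|w_i\|_E^2+\|y_i\|_E^2+T_i^{-1}\|w_i\|^2+T_{i-1}\|r^{i-1}\|^2,
\]
where the last term is omitted for $i=1$. By \eqref{L2}--\eqref{yE},
\begin{equation}\label{sumd}
\sum_{i=1}^Nd_i^2+\|y_{N+1}\|_E^2\le C\,\mathcal D(e).
\end{equation}

\emph{Step 3: comparison of two Gram matrices.} For $i\ge1$ the vector $e_{k_i}-\eta_i$ is $a$-orthogonal to $V_{k_i}$, and for $i=0$ it vanishes. Hence $x_i$ is $a$-orthogonal to $V_{k_i}$. If $i<j\le N$, then $w_j\in V_{k_i}$, so $a(x_i,x_j)=-a(x_i,y_j)$. With $\epsilon_{ij}=a(w_i,y_j)$ we obtain
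\begin{equation}\label{key}
a(y_i,y_j)=-a(x_i,y_j)+\epsilon_{ij}=a(x_i,x_j)+\epsilon_{ij},\qquad i<j .
\end{equation}
The remainders decay geometrically. Indeed, by \eqref{mono} and \eqref{T},
\[
|\epsilon_{ij}|=|(w_i,r^{j-1}-r^j)|\le2\,(T_i/T_{j-1})^{1/2}d_id_j\le2\cdot2^{-(j-1-i)/2}d_id_j .
\]
For $c\in\mathbb R^N$ write $x(c)=\sum c_ix_i$, $y(c)=\sum c_iy_i$ and $|c|_d^2=\sum c_i^2d_i^2$. Summing along diagonals gives
\[
\sum_{i<j}|\epsilon_{ij}c_i\tilde c_j|\le7\,|c|_d|\tilde c|_d .
\]
Since $\|x_i\|_E^2\le2d_i^2$, the second form of \eqref{key} implies
\begin{equation}\label{xy}
\|x(c)\|_E^2\le\|y(c)\|_E^2+16\,|c|_d^2 .
\end{equation}

\emph{Step 4: the angle condition.} Let $c$ be supported in $\{1,\dots,l\}$ and $\tilde c$ in $\{l+1,\dots,N\}$. Then $x=x(c)$ is $a$-orthogonal to $V_{k_l}$, while $y=y(\tilde c)$ satisfies $A_Jy\in V_{k_l}$. For every real $s$ it follows that
\[
\|y\|_E^2=a(y,Q_{k_l}y)=a(y-sx,Q_{k_l}y)\le K\|y-sx\|_E\|y\|_E .
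\]
Minimizing over $s$ gives $|a(x,y)|\le\sin\phi\,\|x\|_E\|y\|_E$. Let $\sigma=7/\sin\phi$. By the first form of \eqref{key},
\begin{align*}
|a(y(c),y(\tilde c))|&\le\sin\phi\,\big(\|x(c)\|_E\|y(\tilde c)\|_E+\sigma|c|_d|\tilde c|_d\big)\\
&\le\sin\phi\,\big(\|x(c)\|_E^2+\sigma|c|_d^2\big)^{1/2}\big(\|y(\tilde c)\|_E^2+\sigma|\tilde c|_d^2\big)^{1/2}.
\end{align*}
In view of \eqref{xy}, the matrix $W=(a(y_i,y_j))_{i,j\le N}+(16+\sigma)\operatorname{diag}(d_i^2)$ satisfies the inequality assumed in Lemma \ref{gram}. It is positive definite once we delete the indices with $d_i=0$, for which $y_i=0$. The lemma gives
\[
\|y_1+\dots+y_N\|_E^2\le\sum_{i,j}W_{ij}\le CN^\theta\sum_{i=1}^Nd_i^2 .
\]
Together with \eqref{sumd}, this proves $\|e\|_E^2\le CN^\theta\mathcal D(e)$.
\end{proof}

\section{Sharpness of the error bound}\label{sec3}

\subsection{An extremal hierarchy}

Fix $K>1$, $J$ and $m_1,\dots,m_J$, and let $\lambda_k=4^k$. Let $N$, $k_i$, $T_i$ and $I_i$ be as in Definition \ref{stages}. We obtain the operators $Q_k$ as Galerkin projections for a nonsymmetric form, and then choose $(\cdot,\cdot)$ so that they are orthogonal.

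Write $(1-\zeta)^{-\theta}=\sum_{n\ge0}\alpha_n\zeta^n$. Let $\Lambda$ be the upper triangular $N\times N$ matrix with $\Lambda_{ij}=\alpha_{j-i}$ for $j\ge i$; its diagonal entries equal $1$. Put $\mu=2+2\cot^2\phi$. On $\mathbb R^N\times\mathbb R^N$ define
\[
b(u,v)=v^T\left[\begin{pmatrix}\Lambda&0\\0&\Lambda^T\end{pmatrix}
+\begin{pmatrix}(\mu-1)I&(\mu-4)I\\ \mu I&(\mu-1)I\end{pmatrix}\right]u,
\]
and let $a(u,v)=\frac12(b(u,v)+b(v,u))$.

\begin{lemma}\label{form}
The form $a$ is an inner product, and $|b(u,v)|\le K\|u\|_E\|v\|_E$.
\end{lemma}

\begin{proof}
For $z\in\mathbb C^N$,
\[
z^*\Lambda z=\lim_{r\uparrow1}\frac1{2\pi}\int_0^{2\pi}(1-r\mathrm e^{\mathrm is})^{-\theta}\Big|\sum_jz_j\mathrm e^{-\mathrm ijs}\Big|^2ds .
\]
Hence the numerical ranges of $\Lambda$ and $\Lambda^T$ lie in the closed sector $|\arg s|\le\phi$. The symmetric part of $\left(\begin{smallmatrix}\mu-1&\mu-4\\ \mu&\mu-1\end{smallmatrix}\right)$ is positive definite with determinant $2\mu-3$, and its skew part has off-diagonal entries $\pm2$. Since $2/\sqrt{2\mu-3}\le\tan\phi$, its numerical range lies in the same sector. Thus $a$ is positive definite. In an $a$-orthonormal basis, $b$ has the matrix $I+Y$ with $Y$ skew-symmetric and $\|Y\|\le\tan\phi$. Finally, $\|I+Y\|^2=1+\|Y\|^2\le K^2$.
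\end{proof}

Let $q_i$ be the integer with $4^{-q_i-1}<T_i\le4^{-q_i}$. The $q_i$ are non-increasing, and $q_i\le k_i$ because $T_i\ge4^{-k_i}$.

\begin{definition}[Spaces $V_k$]
For every integer $k\le J$, negative ones included, let $V_k$ consist of the pairs $(x,y)\in\mathbb R^N\times\mathbb R^N$ such that, for $i=1,\dots,N$,
\[
x_i=y_i\quad\text{if }k<k_i,\qquad\qquad x_i=y_i=0\quad\text{if }k<q_i .
\]
Define $Q_kv\in V_k$ by $b(Q_kv,w)=b(v,w)$ for all $w\in V_k$, and set
\[
(u,v)=\frac43\sum_{k\le J}4^{-k}\,a\big((Q_k-Q_{k-1})u,(Q_k-Q_{k-1})v\big).
\]
\end{definition}

The spaces are nested, $V_J=\mathbb R^{2N}$, and $V_k=\{0\}$ for $k<q_N$. The algorithm uses only the levels $k\ge0$.

\begin{lemma}\label{hier}
The form $(\cdot,\cdot)$ is an inner product for which $Q_k$ is the orthogonal projection onto $V_k$. For all $k\le J$ and $v\in V_J$,
\[
\|Q_kv\|_E\le K\|v\|_E,\quad \|Q_kv\|_E^2\le4^k\|v\|^2,\quad \|v-Q_{k-1}v\|^2\le8K^24^{-k}\|v\|_E^2 .
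\]
\end{lemma}

\begin{proof}
Nestedness gives $Q_jQ_k=Q_{\min(j,k)}$. So the differences $Q_k-Q_{k-1}$ are mutually annihilating projections with sum $I$, which proves the first assertion. The first inequality follows from $\|Q_kv\|_E^2=b(v,Q_kv)$ and Lemma \ref{form}. The second follows from $Q_k=\sum_{j\le k}(Q_j-Q_{j-1})$ and the Cauchy--Schwarz inequality, since $\sum_{j\le k}4^j=\frac43\,4^k$. For the third, $\|v-Q_{k-1}v\|^2\le\frac43\sum_{j\ge k}4^{-j}(2K)^2\|v\|_E^2$.
\end{proof}

\subsection{Lower bounds}

\begin{theorem}\label{lower}
Let $K>1$, $J\ge1$ and $m_1,\dots,m_J\ge1$ be arbitrary, and let $\lambda_k=4^k$. The hierarchy above satisfies $\rho(A_k)\le\lambda_k$, Assumption \ref{A3} with $C_A=8K^2$, and Assumption \ref{A4} with constant $K$. For all smoothers satisfying Assumptions \ref{A1} and \ref{A2},
\[
\gamma_J\ge1-\frac C{H^\theta},
\]
where $C$ depends only on $K$ and $C_R$.
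\end{theorem}

\begin{proof}
The assumptions hold by Lemma \ref{hier}. Let $\varepsilon_i$ be the unit vectors of $\mathbb R^N$, and put
\[
w_i=(\varepsilon_i,0)\in V_{k_i},\qquad p_i=(\varepsilon_i,\varepsilon_i)\in V_{q_i}.
\]
Then $\|w_i\|_E^2=\mu$ and $\|p_i\|_E^2=4\mu-4$. For $v=(x,y)$ we have
\begin{align*}
b(v,p_i)&=(\Lambda x)_i+(\Lambda^Ty)_i+(2\mu-1)x_i+(2\mu-5)y_i,\\
b(v,w_i)&=(\Lambda x)_i+(\mu-1)x_i+(\mu-4)y_i,\\
b(w_i,v)&=(\Lambda^Tx)_i+(\mu-1)x_i+\mu y_i .
\end{align*}
Subtraction gives $b(v,p_i)-2a(v,w_i)=\sum_{l<i}\Lambda_{li}(y_l-x_l)$. Therefore
\begin{equation}\label{cancel}
b(v,p_i)=2a(v,w_i)\qquad\text{for }v\in V_k,\ k<k_{i-1}.
\end{equation}
If $v\in V_{q_i-1}$, then $x_l=y_l=0$ for $l\le i$, so $b(w_i,v)=0$. Thus $Q_{q_i-1}w_i=0$. We also have $b(v,p_i)=b(Q_{q_i}v,p_i)$ for all $v$. Lemmas \ref{form} and \ref{hier} now give
\begin{equation}\label{freq}
\|w_i\|^2\le CT_i,\qquad |b(v,p_i)|\le CT_i^{-1/2}\|v\|\quad(v\in V_J).
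\end{equation}

Let $p=p_1+\dots+p_N$ and define $e$ by $a(e,v)=b(v,p)$ for all $v\in V_J$. Taking $v=p$ shows that $\|e\|_E^2\ge\|p\|_E^2\ge2\sum_{i,j}\Lambda_{ij}$. The last sum is the coefficient of $\zeta^{N-1}$ in $(1-\zeta)^{-\theta-2}$. Since $1+\theta/n\ge(1+1/n)^\theta$,
\begin{equation}\label{big}
\|e\|_E^2\ge2N\prod_{n=2}^N\Big(1+\frac\theta n\Big)\ge2N\Big(\frac{N+1}2\Big)^\theta\ge N^{1+\theta}.
\end{equation}

To estimate $\Phi(e)$, choose
\[
z_k=\frac{2t_k}{T_i-T_{i-1}}\,w_i\quad(k\in I_i,\ i\le N),\qquad z_k=0\quad(k<k_N).
\]
For $k\in I_i$, $i\le N$, we have $e_k=e-2\sum_{j<i}w_j-2s_kw_i$ with $0\le s_k\le1$. By \eqref{cancel},
\[
a(e_k,v)=(1-s_k)\,b(v,p_i)+\sum_{j>i}b(v,p_j)\qquad\text{for }v\in V_k .
\]
As $T_{j+1}>2T_j$, \eqref{freq} implies $\|A_kP_ke_k\|^2\le C/T_i$. Using \eqref{nk}, \eqref{T} and \eqref{freq}, we get
\[
\sum_{k\in I_i}\big(|z_k|_{k,*}^2+|e_k|_k^2\big)\le C\Big(\|w_i\|_E^2+\frac{\|w_i\|^2}{T_i-T_{i-1}}+\frac{T_i-T_{i-1}}{T_i}\Big)\le C .
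\]
By \eqref{cancel}, $e_{k_N}=e-2\sum_jw_j$ is $a$-orthogonal to $V_{k_N}$, so the remaining levels contribute nothing. Proposition \ref{var} yields $\mathcal D(e)\le CN$. With \eqref{big} and \eqref{D} we obtain $1-\gamma_J\le CN^{-\theta}$, and \eqref{NH} completes the proof.
\end{proof}

\begin{remark}
The proof is unaffected if we take the orthogonal sum with another hierarchy satisfying the same assumptions. Hence one hierarchy can be extremal for any finite family of sequences $(m_k)$. We can also add a new eigenvector with eigenvalue $4^k$ on each level $k$. Then all inclusions are strict and $\rho(A_k)=4^k$.
\end{remark}

\begin{remark}
The example has small eigenvalues when $\tau_1$ is large. Suppose that $\lambda_k=4^k$ and $m_J\le4^J$, and that the Poincar\'e inequality $\|v\|^2\le C_A\|v\|_E^2$ is also required. Then Theorems \ref{upper} and \ref{lower} hold with $H$ replaced by the number $N_*$ of indices $1\le i\le N$ with $T_i\le1$.

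For the upper bound when $N_*<N$, let $l=N_*+1$ and write $e=y_1+\dots+y_l+\eta_l$. Apply Lemma \ref{gram} to the first $l$ vectors, and use $\|\eta_l\|_E^2\le C_A\|r^l\|^2\le C_A\mathcal D_l$. For the lower bound, use only the first $N_*$ stages in the construction. Then $V_{-1}=\{0\}$, and Lemma \ref{hier} with $k=0$ is the Poincar\'e inequality. For constant $m_k=m\le2^J$ one still has $N_*\ge J/2$.
\end{remark}

Next we show that the upper bound in Assumption \ref{A2} is needed.

\begin{proposition}\label{onesided}
Let $K>1$, $J\ge1$ and $m_1,\dots,m_J\ge1$ be arbitrary, and let $\lambda_k=4^k$. There are a hierarchy and smoothers that satisfy Assumption \ref{A1}, the lower bound in Assumption \ref{A2} with $C_R=2$, and Assumptions \ref{A3} and \ref{A4} with constants $2K^2$ and $K$, such that $\gamma_J\ge1-C/J$. Here $C$ depends only on $K$.
\end{proposition}

\begin{proof}
Let $s=1/K$ and $L_j=\lfloor(1-s)s^{j-1}J\rfloor$, and let $M$ be the number of indices $j\ge1$ with $L_j\ge1$. Then $s^M\le C/J$. Starting from level $J$, form consecutive groups of $L_1,\dots,L_M$ levels, and let $l_j\ge1$ be the coarsest level of group $j$.

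Take $a$-orthonormal vectors $p_0,\eta_1,h_1,\dots,\eta_M,h_M$, and put $p_j=s\eta_j+\sin\phi\,h_j$ for $j\ge1$. Let $V_k$ be spanned by all the $p_j$ and by the $h_j$ with $l_j\le k$. Declare these vectors orthogonal for $(\cdot,\cdot)$, with $\|h_j\|^2=2\cdot4^{-l_j}$ and $\|p_j\|^2=1/\epsilon$, where $0<\epsilon<1$. The inequalities
\[
K^{-2}\max(\alpha^2,\beta^2)\le\|\alpha p_j+\beta h_j\|_E^2\le2(\alpha^2+\beta^2)
\]
give $\rho(A_k)\le4^k$ and Assumptions \ref{A3} and \ref{A4}.

On the $\nu$-th level $k$ of group $j$, let
\[
u_k=-\sin\frac{\pi\nu}{2L_j}\;p_{j-1}+\cos\frac{\pi\nu}{2L_j}\;\eta_j\in V_k ,
\]
and let $u_k=0$ below the last group. Let $\Pi_k$ be the $a$-orthogonal projection onto the span of $u_k$ and of the $h_i$ that belong to $V_k$. Set $S_k=(1-\epsilon)(I-\Pi_k)$. Then Assumption \ref{A1} holds, and
\[
(B_k^{-1}v,v)=\|\Pi_kv\|_E^2+\epsilon^{-1}\|v-\Pi_kv\|_E^2\le(4^k+1)\|v\|^2 .
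\]

As $\epsilon\to0$, the form $a$ is fixed and $G_k\to I-\Pi_k$. Consider the limiting sweep from $e=p_0$. On entering group $j$, the $a$-orthogonal projection of the error onto the current space is $c\,p_{j-1}$ with $0\le c\le s^{j-1}$. Indeed, the group turns such a vector into a multiple of $\eta_j$ by $L_j$ successive projections, and $P_{l_j-1}\eta_j=sp_j$. The energy lost in the group is at most $s^{2j-2}L_j\sin^2(\pi/(2L_j))\le Cs^j/J$. After the last group, at most $s^{2M}$ can be lost. Hence $\mathcal D(p_0)\le C/J$ for small $\epsilon$.
\end{proof}

\section{Applications with subspace correction smoothing schemes}\label{sec4}

\subsection{Sufficient conditions for smoothers of SSC type}

Let $V_k=V_k^1+\dots+V_k^p$, and let $P^i$ be the $a$-orthogonal projection onto $V_k^i$. The symmetric SSC iteration with exact subsolvers \cite{Xu} has the error operator
\[
S_k=(I-P^1)\cdots(I-P^p)(I-P^p)\cdots(I-P^1).
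\]
The following estimate is of a standard kind \cite{BP92,Zik}. We include its short proof.

\begin{lemma}
Suppose that each $V_k^i$ is orthogonal, in both inner products, to all but at most $g_0$ of the subspaces, itself included. Suppose that $\lambda_k\|v_i\|^2\le C_0\|v_i\|_E^2$ for $v_i\in V_k^i$, and that every $v\in V_k$ can be written as $\sum v_i$ with $v_i\in V_k^i$ and $\sum\|v_i\|_E^2\le C_0\lambda_k\|v\|^2$. Then Assumptions \ref{A1} and \ref{A2} hold with $C_R=4g_0^2C_0$.
\end{lemma}

\begin{proof}
The operator $S_k$ is $a$-symmetric and positive semidefinite. For $v\in V_k$ let $r=A_kv$ and $w_i=P^i(v-\sum_{j<i}w_j)$. Put $X=\sum\|w_i\|_E^2$ and $Y=\sum\|P^iv\|_E^2$. Then
\[
(B_kr,r)=X=\|v\|_E^2-\Big\|v-\sum w_i\Big\|_E^2\le2\sum a(P^iv,w_i),
\]
so $X\le4Y$. From $P^iv=P^i\sum_{j\le i}w_j$ we get $Y\le g_0^2X$. Next,
\[
Y=\Big(r,\sum P^iv\Big)\le\|r\|\,(g_0C_0\lambda_k^{-1}Y)^{1/2}.
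\]
Decomposing $r=\sum r_i$ gives $\|r\|^2=\sum a(P^iv,r_i)\le(C_0\lambda_kY)^{1/2}\|r\|$. These four inequalities prove the claim.
\end{proof}

For linear elements on quasi-uniform meshes and uniformly elliptic coefficients, $\lambda_k$ is of order $h_k^{-2}$. The lemma then covers symmetric Gauss--Seidel in any ordering, and symmetric multiplicative Schwarz on patches of diameter $O(h_k)$ with bounded overlap.

\subsection{Sufficient conditions on the spaces}

The conditions of \cite{BPWX}, which are also used in \cite{ABCC} on meshes with hanging nodes, involve general operators in place of the $Q_k$.

\begin{lemma}\label{bpwx}
Suppose that $\lambda_{k+1}=4\lambda_k$, and that there are linear operators $\widehat Q_k:V_J\to V_k$ with $\widehat Q_J=I$ and
\[
\|(\widehat Q_k-\widehat Q_{k-1})v\|^2\le C_1\lambda_k^{-1}\|v\|_E^2,\qquad
\|\widehat Q_{k-1}v\|_E^2\le C_2\|v\|_E^2
\]
for $k=1,\dots,J$. Then Assumptions \ref{A3} and \ref{A4} hold with $C_A=4C_1$ and any $K>1$ such that $K\ge\sqrt{C_2}+2\sqrt{C_1}$.
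\end{lemma}

\begin{proof}
Summing a geometric series gives $\|v-\widehat Q_{k-1}v\|\le2(C_1/\lambda_k)^{1/2}\|v\|_E$, which implies Assumption \ref{A3}. Assumption \ref{A4} follows from $\rho(A_{k-1})\le\lambda_k$ and
\[
Q_{k-1}v=\widehat Q_{k-1}v+Q_{k-1}(v-\widehat Q_{k-1}v). \qedhere
\]
\end{proof}

Thus, wherever \eqref{old} has been derived from these conditions for a smoother satisfying Assumptions \ref{A1} and \ref{A2}, the bound \eqref{main} holds with no further verification.

\subsection{The number of smoothing steps}

Fix $K>1$, $C_A\ge8K^2$, $C_R\ge1$ and $\lambda_k=4^k$. For $\mathbf m=(m_1,\dots,m_J)$, let $\kappa(\mathbf m)$ be the supremum of $1/(1-\gamma_J)$ over all hierarchies and smoothers satisfying Assumptions \ref{A1}--\ref{A4} with these constants. We measure cost as for uniform refinement in dimension $n$, in units of one smoothing step on the finest level:
\[
\operatorname{cost}(\mathbf m)=\sum_{k=1}^Jm_k\,2^{-n(J-k)}.
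\]
The symbol $\simeq$ denotes equivalence with constants depending only on $K$, $C_A$, $C_R$ and $n$.

\begin{theorem}\label{schedules}
In this setting, $\kappa(\mathbf m)\simeq H^\theta$ for every $\mathbf m$. In particular, the worst-case contraction number stays bounded away from one if and only if $H$ stays bounded. Moreover:
\begin{enumerate}
\item[(a)] For each of the choices $m_k=q$, $m_k=q(1+k^2)$ and $m_k=q\,2^{J-k}$, we have $\kappa(\mathbf m)\simeq J^\theta$, uniformly in the integer $q\ge1$.
\item[(b)] For every $\omega\ge16$,
\[
\min_{\operatorname{cost}(\mathbf m)\le\omega}\kappa(\mathbf m)\simeq\Big[\log\Big(2+\frac J{\log\omega}\Big)\Big]^\theta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The first assertion follows from Theorems \ref{upper} and \ref{lower}, since the smoother $B_k=\lambda_k^{-1}I$ is always admissible. In (a) we have $t_{k+1}\le\frac58t_k$. Hence $t_k\ge\frac38\tau_k$ and $H\ge\frac38J$.

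For (b), call $\ell=J-k$ the depth of level $k$. If $\operatorname{cost}(\mathbf m)\le\omega$, then $1\le m_k\le\omega2^{n\ell}$, and so
\[
4^\ell\le4^J\tau_k\le2\omega\,4^{(1+n/2)\ell}.
\]
Let $\ell_0=0$ and $\ell_{j+1}=\lceil(1+n/2)\ell_j+\log_4\omega+1\rceil$. If $\ell_{j+1}<J$, then $\tau_k$ at least doubles between the depths $\ell_j$ and $\ell_{j+1}$. The depths in $(\ell_j,\ell_{j+1}]$ therefore contribute at least $1/2$ to $H$. Since $\ell_j\le C(1+n/2)^j\log\omega$ and $H\ge1$, we get $H\ge c\log(2+J/\log\omega)$.

Conversely, let
\[
\ell_0=0,\qquad \ell_1=\lfloor\log_4(\omega-10)\rfloor\ge1,\qquad \ell_{j+1}=\lceil(1+n/4)\ell_j\rceil\quad(j\ge1).
\]
Use $4^{\ell_{j+1}-\ell_j}$ smoothing steps at depth $\ell_j$, and one step at every other depth. At each depth $\ell\ge1$ there are at most $4\cdot2^{n\ell/2}$ steps. The cost is thus at most $4^{\ell_1}+4\sum_{\ell\ge1}2^{-\ell/2}\le\omega$. For $\ell_j<\ell<\ell_{j+1}$ we have $t_k/\tau_k\le4^{\ell-\ell_{j+1}}$. Hence
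\[
H\le\tfrac43\,\#\{j:\ell_j<J\}\le C\log(2+J/\log\omega). \qedhere
\]
\end{proof}

At linear cost the best worst-case order is therefore $(\log J)^\theta$. A bound independent of $J$ requires $\log\omega\ge cJ$, that is, a cost that is a superlinear power of the number of unknowns.

The worst-case order is not monotone in the $m_k$. For $n=2$ and $\omega=16$, the variable V-cycle with $m_k=4\cdot2^{J-k}$ smooths at least as much on every level as the choice just constructed. Yet it has order $J^\theta$ instead of $(\log J)^\theta$.

Part (a) does not conflict with the uniform bounds of \cite{ABCC} for $m_k=q(1+k^2)$. The smoothers used there include a coarse solve, so they do not satisfy the upper bound in Assumption \ref{A2} uniformly in $k$.

\section{Conclusions}\label{sec5}

We have determined the worst-case rate of the symmetric V-cycle under the approximation and stability hypotheses of the theory without regularity, for smoothers satisfying Assumptions \ref{A1} and \ref{A2}. The numbers of smoothing steps enter only through $H$, and the exponent $\frac2\pi\arccos\frac1K$ depends only on the stability constant. The upper bound holds for arbitrary $\lambda_k$. For $\lambda_k=4^k$ it is attained by algebraic examples, whatever the numbers of smoothing steps. Within this class, smoothing more on all levels by a common factor does not change the worst-case order, while concentrating the work on about $\log J$ levels is optimal at linear cost. A proof of uniform convergence of the V-cycle at linear cost must therefore use some property of the problem beyond these hypotheses.

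\end{document}
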